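# On-Line Learning with Local Decision Rules: Centralized Accuracy at Vanishing Throughput

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $N$ agents, each with its own data stream and its own decision rule, who jointly fit the sum of their rules. Bianchi, Clémençon, Morral and Jakubowicz proved a central limit theorem for a gossip algorithm in this setting. It requires a quadratic cost and traffic linear in the time $t$, and its covariance blows up as the throughput decreases. Under the same regularity conditions on the rules, and for a general smooth cost, we give a single-pass algorithm that attains the covariance of the centralized estimator with $o(t)$ bits. No sublinear budget fixed in advance can do this for all rules. When the rules are $s$-Hölder in a $d$-dimensional input, $b$ bits yield an excess risk of order $t^{-1}+b^{-1-4s/d}$, and no protocol improves the second term. The communication needed for the centralized rate is thus of exact order $t^{d/(d+4s)}$.**

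***Keywords*—distributed learning; central limit theorem; asymptotic efficiency; communication complexity**

## I. Introduction

In the model of Bianchi et al. [1], a classifier is a sum of local rules, each known to one agent. Even the gradient of the loss at a single observation then involves the whole network. Their algorithm, OLGA, sends each input to each other agent with probability $p$. Their main result [1, Theorem 3] is a conditional central limit theorem (CLT) for the quadratic cost. Its covariance has a term proportional to $(1-p)/p$, which they read as an unavoidable tradeoff between throughput and accuracy. The purpose of this paper is to find the tradeoff when all protocols are allowed.

Several lines of work are close. Averaging the iterates [2] improves the covariance of OLGA but keeps the factor $1/p$. Methods for partially observed features [3, 4, 5], recently extended to non-quadratic losses [6, 7], also lose accuracy when fewer features are seen. Centralized efficiency is known when each agent can evaluate its own term of the objective [8, 9], which is not the case here. Recent work on coupled objectives treats a sample shared by all agents. Parfenov et al. [10] compress the predictions of an ensemble, Bateni et al. [11] project prediction vectors at the price of an additional risk term, and Chen and Zhang [12] use order $n\log n$ bits per machine for a regression on $n$ observations.

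We prove three results.

1. The covariance of the estimator that pools all data and all rules is attained with a throughput tending to zero. The rules need no regularity in the input, and the cost need not be quadratic (Theorem 1).
2. For Hölder rules, the same covariance is attained with polynomially fewer bits, and we bound the error under smaller budgets (Theorem 2).
3. Both communication bounds are optimal among all interactive protocols (Theorem 3).

To our knowledge these results are new, but several ingredients are borrowed. Correcting a surrogate by an inverse-probability-weighted residual is the method of [13, 14]. Gopalan et al. [15], who estimate an expectation under a product of two privately held distributions, compute first-order terms locally and sample only the interaction. We apply that idea to the errors made in approximating the rules. We also use randomized telescoping [16] and one-step Newton estimation [17]. Our lower bound, like one in [15], reduces from the Gap-Hamming problem [18]. It is made to hold on a fixed instance by the randomization argument of [19, Chapter 3].

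Section II sets out the model and Section III the algorithm. Section IV contains the CLT. Section V treats smooth rules and lower bounds, and Section VI concludes. Proofs are in the Appendix.

## II. Background

### A. Objective

Let $\mathcal V=\{1,\dots,N\}$, with $N\ge2$ fixed. In round $t\ge 1$, agent $v$ observes $(X_{t,v},Y_{t,v})$. These pairs are independent copies of $(X,Y)\in\mathsf X\times\{\pm1\}$, whose law is unknown. The $\sigma$-field of $\mathsf X$ is countably generated.

Agent $v$ alone knows a measurable rule $h_v(x,\theta_v)$, continuously differentiable in $\theta_v\in\mathbb R^{d_v}$. With $\theta=(\theta_v)_v\in\mathbb R^D$, the goal is to minimize
$$R(\theta)=\mathbb E\,\varphi(-YH(X,\theta)),\qquad H(x,\theta)=\sum_v h_v(x,\theta_v).$$

Put $\psi_y(u)=-y\varphi'(-yu)$ and $z_v(x,\theta_v)=(h_v,\nabla_vh_v)(x,\theta_v)$. For a vector $z=((a_v,c_v))_v$ with $a_v\in\mathbb R$ and $c_v\in\mathbb R^{d_v}$, define
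$$F_y(z)=\psi_y\Big(\sum_va_v\Big)\,(c_1,\dots,c_N).$$
The gradient of the loss at $(x,y)$ is then $F_y(z(x,\theta))$.

### B. Distributed Learning

Any two agents can communicate, and all agents share random coins. A message is either a self-delimiting bit string or the sender's current input. As in [1], forwarding an input has a fixed price of $B$ bits, whatever the space $\mathsf X$. All other real numbers must be encoded in bits.

The schedule of messages is determined by the coins and the earlier messages, so that silence carries no information. After round $t$, agent $v$ holds its block of an estimate $\hat\theta_t$. We write $T_t$ for the total number of bits sent over all links in rounds $1,\dots,t$, and measure throughput by the time average $T_t/t$. For OLGA, this tends to $pBN(N-1)$.

## III. The Sketch-and-Poll Algorithm

Each agent publishes an approximation of its rule, called a *sketch*, and corrects the first-order effect of its own approximation error on its own data. The network is queried only for the remaining interaction term.

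### A. Polls

Suppose that each agent $w$ can compute a vector $\Delta_w$ from an input $X$. The agent who observed $X$ wants $\Phi(\Delta)$, for a locally Lipschitz function $\Phi$ that it knows. Given public meshes $\eta_w>0$, let $\Delta_w^{(j)}$ be obtained by truncating each coordinate toward zero to a multiple of $\eta_w4^{-j}$.

In a *poll*, a shared integer $J\ge0$ is drawn afresh, with $\mathbb P(J\ge j)=2^{-j}$. The input is sent to every other agent $w$, who returns $\Delta_w^{(J)}$. This determines all coarser truncations, so the polling agent can form
$$\hat\Phi=\Phi(\Delta^{(0)})+\sum_{j=1}^J2^j\big[\Phi(\Delta^{(j)})-\Phi(\Delta^{(j-1)})\big].\tag{1}$$
The differences are $O(4^{-j})$, so the mean of $\hat\Phi$ over $J$ is exactly $\Phi(\Delta)$. For a constant $C$, the number of bits used is at most
$$C\sum_w\big(1+J+\|\Delta_w\|/\eta_w\big).\tag{2}$$

### B. The gradient estimate

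Fix a parameter $\vartheta$ and bounded public sketches $f_v:\mathsf X\to\mathbb R^{1+d_v}$. Let $\Delta_v=z_v(\cdot,\vartheta_v)-f_v$, and let $\Delta^{[v]}$ be $\Delta$ with all blocks except the $v$th set to zero. The interaction term is
$$r_y(f,\Delta)=F_y(f+\Delta)-F_y(f)-\sum_v\big[F_y(f+\Delta^{[v]})-F_y(f)\big].$$

In round $t$, a shared Bernoulli variable $\delta_t$ of parameter $p$ is drawn. If $\delta_t=1$, agent 1 polls for $r$ at its current observation and obtains $\hat r_t$. Each agent $v$ computes, at its own observation,
$$G_{t,v}=\frac1NF_Y(f)+F_Y(f+\Delta^{[v]})-F_Y(f)+\mathbb I\{v=1\}\frac{\delta_t}{p}\hat r_t.\tag{3}$$
All observations have the same law. Hence $G_t=\sum_vG_{t,v}$ has mean $\mathbb EF_Y(z(X,\vartheta))$, the gradient of $R$ at $\vartheta$.

### C. Epochs

For $k\ge1$, epoch $k$ consists of the rounds $I_k=\{n_k,\dots,2n_k-1\}$, where $n_k=2^{k-1}$. Outside polls, every real number sent in epoch $k$ is rounded up to a multiple of $2^{-k}$, and both ends use the rounded value.

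A rarely updated *pilot* $(\tilde\theta_n)$ locates the minimum roughly. In its $n$th step, each agent $v$ polls with unit meshes for $\psi_Y(H(X,\tilde\theta_n))$ at its current observation. Calling the result $\hat\psi_v$, it sets
$$\tilde\theta_{n+1,v}=\tilde\theta_{n,v}-\gamma_n\hat\psi_v\nabla_vh_v(X,\tilde\theta_{n,v}).$$

**Algorithm 1** (Sketch-and-Poll)

**Initialize:** Start the pilot at any point. Set $\hat\theta_0=0$ and $A_1=0$.

**Update:** In each epoch $k=1,2,\dots$ do the following.

1. **Anchor.** Agent 1 collects the current pilot value and projects $\hat\theta_{n_k-1}$ onto the ball of radius $2/\sqrt k$ around it. It broadcasts the result $\vartheta_k$.
2. **Sketch.** Each agent publishes a sketch $f_{k,v}$ and a mesh $\eta_{k,v}$, and a probability $p_k$ is set, as described below.
3. **Pilot and curvature.** In each of the first $\min(k^4,n_k)$ rounds, make one pilot step. In these rounds agent 1 also collects all $h_w,\nabla_wh_w,\nabla_w^2h_w$ at its input and at $\vartheta_k$, an undefined derivative being replaced by zero. It averages the matrices
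$$K=\psi_Y'(H)\nabla H\nabla H^T+\psi_Y(H)\nabla^2H.$$
Let $A_{k+1}$ be the inverse of this average, or zero if the average is singular.
4. **Gradient.** In every round, add (3), computed with $\vartheta_k,f_k,\eta_k,p_k$, to a local running sum.
5. **Report.** At the times $t=n_k-1+\lceil jn_k/k\rceil$, $1\le j\le k$, agent 1 collects these sums and broadcasts
$$\hat\theta_t=\frac1t\Big[(n_k-1)\hat\theta_{n_k-1}+\sum_{i=n_k}^t(\vartheta_k-A_kG_i)\Big].\tag{4}$$
The estimate does not change between reports.

For general rules we use *dictionary sketches*. Fix a countable algebra generating the $\sigma$-field of $\mathsf X$. List its simple functions with values in $\mathbb Q^{1+d_v}$ as $e_{v,1},e_{v,2},\dots$, inserting copies of the zero function so that $\sup_x\|e_{v,j}(x)\|\le j$. This list is dense in $L^4$ for every law of $X$.

During epoch $k-1$, agent $v$ computes the empirical means of $\|z_v(X,\vartheta_{k-1,v})-e_{v,j}(X)\|^4$ for $j\le k$. Let $\hat\mu_{k,v}$ be the smallest of them, attained by $f_{k,v}$. The agent publishes the index of $f_{k,v}$, and we set
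$$\eta_{k,v}=\min\{1,\ \hat\mu_{k,v}^{1/4}+1/\log k\},\qquad p_k=\max_v\eta_{k,v}.\tag{5}$$
In the first epoch, the sketches are zero and $\eta_{1,v}=p_1=1$. No observation is stored, and each agent keeps $O(\log t)$ numbers.

## IV. Performance Analysis

The first assumption covers the quadratic and logistic costs.

**Assumption 1.** *The cost $\varphi$ is twice differentiable, and $\varphi''$ is bounded and Lipschitz.*

The second consists of Assumption 3(a)–(e) of [1] and the step sizes of [1, Theorem 3]. We read that theorem with a positive definite Hessian and the normalization $\gamma_t^{-1/2}$, as its proof requires.

**Assumption 2.** *There is a ball $\mathcal N$ centered at a stationary point $\theta^\star$ of $R$ such that the following hold for all $v$.*

*(a) The rule $h_v(x,\cdot)$ is twice continuously differentiable on $\mathcal N$, and $\mathbb E\|\nabla_v^2h_v(X,\theta_v^\star)\|^2<\infty$.*

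*(b) For some square-integrable $C(X)$, all $\theta\in\mathcal N$ and $i=0,1,2$,*
$$\|\nabla_v^ih_v(X,\theta_v)-\nabla_v^ih_v(X,\theta_v^\star)\|\le C(X)\|\theta_v-\theta_v^\star\|.$$

*(c) For some $q>4$, $\sup_{\theta\in\mathcal N}\mathbb E\|z_v(X,\theta_v)\|^q<\infty$.*

*(d) The matrix $Q=\nabla^2R(\theta^\star)$ has smallest eigenvalue $L>0$.*

*(e) The steps are $\gamma_n=\gamma_0n^{-\alpha}$ with $\gamma_0>0$ and $\alpha\in(1/2,1]$. If $\alpha=1$, then $\gamma_0>1/(2L)$.*

Define
$$g(x,y)=F_y(z(x,\theta^\star)),\qquad S=\mathbb E[gg^T],\qquad V^\star=\frac1NQ^{-1}SQ^{-1}.$$
The risk may have several local minima. As in [1], we therefore condition on convergence, through the event $\mathcal E=\{\tilde\theta_n\to\theta^\star\}$, assumed to have positive probability.

**Theorem 1.** (EFFICIENT CLT AT VANISHING THROUGHPUT) *Under Assumptions 1 and 2, run Algorithm 1 with dictionary sketches. Conditionally on $\mathcal E$, we have $T_t/t\to0$ almost surely, and*
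$$\hat\theta_t-\theta^\star=-\frac1{Nt}\sum_{i\le t}\sum_vQ^{-1}g(X_{i,v},Y_{i,v})+o_P(t^{-1/2}).\tag{6}$$
*In particular, $\sqrt t(\hat\theta_t-\theta^\star)$ converges in distribution to the centered Gaussian law with covariance $V^\star$.*

Expansion (6) is that of the empirical risk minimizer computed from all $Nt$ observations with all rules known. The matrix $V^\star$ is the information bound when the law of $(X,Y)$ is unrestricted [17, Chapters 5 and 25].

**Corollary 1.** (ERROR RATE) *In the setting of Theorem 1, conditionally on $\mathcal E$, $Nt\,(R(\hat\theta_t)-R(\theta^\star))$ converges in distribution to $\frac12U^TS^{1/2}Q^{-1}S^{1/2}U$, where $U$ is a standard Gaussian vector.*

**Corollary 2.** (MIXTURE OF EXPERTS) *If moreover $\varphi$ is convex and $h_v(x,\theta_v)=\theta_v\bar h_v(x)$, then $\mathbb P(\mathcal E)=1$, so no conditioning is needed.*

We now compare with [1, Theorem 3], where the cost is quadratic. OLGA has rate $t^{-1/2}$ only for $\alpha=1$. The limiting covariance $V_p$ of $\sqrt t(\theta_t-\theta^\star)$ then solves
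$$(\gamma_0Q-I/2)V_p+V_p(\gamma_0Q-I/2)=\gamma_0^2\Gamma,\qquad\Gamma=\operatorname{diag}(S_{vv})+\frac{1-p}p\Gamma'.\tag{7}$$
Here the $S_{vv}$ are the diagonal blocks of $S$, and $\Gamma'\succeq0$ does not depend on $p$.

**Corollary 3.** (COMPARISON WITH OLGA) *For every $p\in(0,1]$,*
$$V_p\succeq Q^{-1}\Gamma Q^{-1}\succeq V^\star+\frac{1-p}pQ^{-1}\Gamma'Q^{-1},\qquad\operatorname{tr}(QV_pQ)\ge N\operatorname{tr}(QV^\star Q).$$

In the last metric, the gain is thus at least a factor $N$, even against OLGA with $p=1$.

**Remark 1.** (ON THE PILOT.) The proof of Theorem 1 uses three properties of a pilot step taken in $\mathcal N$: its gradient estimate is unbiased, has bounded second moment, and has bounded expected cost. For the quadratic cost, OLGA has these properties, with its replies accounted for as in [1]. With OLGA as the pilot, $\mathcal E$ has the same probability as the conditioning event of [1, Theorem 3].

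## V. Smooth Rules and the Exact Tradeoff

The speed at which the throughput can vanish depends on how well the rules can be approximated. Write $C^s$ for the Hölder space of order $s>0$ on $[0,1]^d$, and $C^0$ for the continuous functions.

**Assumption 3.** *We have $\mathsf X=[0,1]^d$. For known $s_v>0$ and $K_0$, and all $\theta\in\mathcal N$, every coordinate of $z_v(\cdot,\theta_v)$ has $C^{s_v}$ norm at most $K_0$.*

Only the two roughest rules matter, through
$$\sigma=\min_{v\ne w}(s_v+s_w).$$

Let the budget $(b_t)$ be regularly varying with index $\beta\in(0,1)$, for example $b_t=t^\beta$. A ball of $C^s$ has a uniform $\eta$-net of log-cardinality $O(\eta^{-d/s})$ [20, Theorem 2.7.1]. We replace (5) by
$$\eta_{k,v}=b_{n_k}^{-s_v/d},\qquad p_k=\min\{1,b_{n_k}/n_k\}.$$
Agent $v$ takes as $f_{k,v}$ an element of such a public net within uniform distance $\eta_{k,v}$ of $z_v(\cdot,\vartheta_{k,v})$, or zero if there is none. Its index takes $O(b_{n_k})$ bits.

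**Theorem 2.** (ACHIEVABLE TRADEOFF) *Under Assumptions 1–3, run Algorithm 1 with these sketches. Conditionally on $\mathcal E$, we have $T_t=O(b_t)$ almost surely, and*
$$R(\hat\theta_t)-R(\theta^\star)=O_P\big(t^{-1}+b_t^{-1-2\sigma/d}\big).\tag{8}$$
*If $b_t/t^{d/(d+2\sigma)}\to\infty$, then (6), the CLT and Corollary 1 hold.*

The converse already holds for mixtures of experts with the quadratic cost. It allows unlimited memory and computation, and a known data distribution.

**Theorem 3.** (LOWER BOUND) *Let $\varphi(u)=(1+u)^2/2$, $d\ge1$ and $s_1,\dots,s_N\ge0$. There are a law of $(X,Y)$ and a bounded set $\mathcal H\subset\prod_vC^{s_v}$ with the following properties.*

*(i) For each $(\bar h_v)\in\mathcal H$, the rules $\theta_v\bar h_v$ satisfy Assumption 2(a)–(d), with $Q\succeq I$ and $\|\theta^\star\|\le1$.*

*(ii) Let $b_t\to\infty$ and $a_t=o(b_t^{-1-2\sigma/d})$ be positive sequences. For every protocol, there is an element of $\mathcal H$ on which at least one of the following two bounds fails:*
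$$T_t=O_P(b_t),\qquad R(\hat\theta_t)-R(\theta^\star)=O_P(a_t).$$

The second term of (8) is therefore optimal, with no logarithmic gap. The rate $1/t$ is achievable with $O(t^{d/(d+2\sigma)})$ bits, and with no budget of smaller order.

Taking all $s_v=0$ and $a_t=1/t$ shows that Theorem 1 is also sharp. Its traffic is $o(t)$ on each instance, but no single sequence $b_t=o(t)$ preserves even the rate $1/t$ on all instances.

**Remark 2.** (ROLE OF THE LOCAL CORRECTIONS.) Let all $s_v=s$. Sending the rules to precision $t^{-1/2}$ costs order $t^{d/(2s)}$ bits. Using the sketches as ordinary control variates leaves a residual of order $\eta$ to be polled, which leads to $t^{d/(d+2s)}$. The local terms in (3) reduce the residual to order $\eta^2$ and give $t^{d/(d+4s)}$. For Lipschitz rules on an interval, the three exponents are $1/2$, $1/3$ and $1/5$.

## VI. Conclusion

Keeping the rules local has no first-order statistical cost at any positive long-run throughput. The real tradeoff appears at sublinear budgets, where it is governed by the two roughest rules. The results are asymptotic, with $N$ and $D$ fixed. The traffic of Algorithm 1 comes in bursts, and we have not optimized the computation of the sketches. Bounds on the peak load and the dependence on a growing $N$ remain to be studied.

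## Appendix - Technical details

Throughout, $C$ denotes a deterministic constant that may change from line to line. "Eventually" means for all large $k$, almost surely on $\mathcal E$.

Let $\mathcal G_k$ be generated by the data and coins preceding epoch $k$. The quantities $\vartheta_k,f_k,\eta_k,p_k,A_k$ are $\mathcal G_k$-measurable. We write $\|\cdot\|_a$ for the $L^a$ norm over a fresh observation and fresh coins, with these quantities held fixed. Put
$$\bar g_t=\frac1N\sum_vg(X_{t,v},Y_{t,v}),\qquad M_t=\sum_{i\le t}\bar g_i.$$
Given $\mathcal G_k$, the pairs $(G_t,\bar g_t)$, $t\in I_k$, are i.i.d. For $t\in I_k$, let
$$\lambda_k=\mathbb E\big[\|G_t-\bar g_t\|^2\mid\mathcal G_k\big].$$

By Assumption 2(a)–(c), $h_v$ and its first two derivatives have square-integrable envelopes on $\mathcal N$. By dominated convergence, $R$ is twice continuously differentiable there, with $\nabla R=\mathbb EF_Y(z)$ and $\nabla^2R=\mathbb EK$. In particular $\mathbb Eg=0$. We shrink $\mathcal N$ so that $\langle\nabla R(\theta),\theta-\theta^\star\rangle\ge\frac L2\|\theta-\theta^\star\|^2$ on it. Interpolation between $L^2$ and $L^q$ gives $\kappa>0$ such that
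$$\|z(\cdot,\theta)-z(\cdot,\theta^\star)\|_4\le C\|\theta-\theta^\star\|^\kappa\qquad(\theta\in\mathcal N).\tag{9}$$

By Assumption 1, the Jacobian of $F_y$ satisfies
$$\|F_y'(z)\|\le C(1+\|z\|),\qquad\|F_y'(z)-F_y'(z')\|\le C(1+\|z\|+\|z'\|)\|z-z'\|.\tag{10}$$

We also use the von Bahr–Esseen inequality [21]: for independent centered variables $U_i$ and $1\le a\le2$, $\mathbb E|\sum U_i|^a\le2\sum\mathbb E|U_i|^a$.

### Four lemmas

The first lemma bounds the polled interaction term.

**Lemma 1.** *With $W=1+\|f\|+\|\Delta\|$, we have, for every value of $J$,*
$$\|\hat r\|\le CW\sum_v(\|\Delta_v\|+\eta_v)\min\Big\{1,\sum_{w\ne v}\|\Delta_w\|\Big\}.$$

*Proof.* Consider the box of vectors $u$ whose coordinates lie between zero and those of $\Delta$. It is convex and contains $0$ and all $\Delta^{(j)}$. The derivative of $r_y(f,u)$ in the block $u_v$ is
$$\partial_vF_y(f+u)-\partial_vF_y(f+u^{[v]}).$$
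By (10), its norm on the box is at most $L_v=CW\min\{1,\sum_{w\ne v}\|\Delta_w\|\}$. Since $r_y(f,0)=0$, the first term of (1) has norm at most $\sum_vL_v\|\Delta_v\|$. The $j$th difference has norm at most $C4^{-j}\sum_vL_v\eta_v$. Multiplying by $2^j$ and summing gives the claim. ∎

The second lemma holds for any choice of sketches.

**Lemma 2.** *Eventually,*
$$\|\vartheta_k-\theta^\star\|\le\min\{4/\sqrt k,\ \|\hat\theta_{n_k-1}-\theta^\star\|\}+C2^{-k}.\tag{11}$$
*Almost surely on $\mathcal E$, $A_k\to Q^{-1}$, and Steps 1 and 3 use $O(k^7)$ bits in epoch $k$.*

*Proof.* As $\psi_y$ is Lipschitz, (1) gives $|\hat\psi_v-\psi_Y(H)|\le C$. On $\mathcal N$, the pilot's gradient estimate is therefore unbiased with bounded second moment. Fix $m$ and set
$$u_n=\mathbb E\big[\|\tilde\theta_n-\theta^\star\|^2\,\mathbb I\{\tilde\theta_m,\dots,\tilde\theta_n\in\mathcal N\}\big].$$
Then $u_{n+1}\le(1-L\gamma_n)u_n+C\gamma_n^2$. For some $c>0$ and all large $n$, we have $L\gamma_n-1/(2n)\ge c\gamma_n$. Also $\gamma_n\le\gamma_0n^{-1/2}$. Induction gives $u_n=O(n^{-1/2})$.

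The pilot makes order $k^5$ steps before epoch $k$. By Markov's inequality, the probability that it stays in $\mathcal N$ from step $m$ on, yet starts epoch $k$ farther than $k^{-1/2}$ from $\theta^\star$, is $O(k^{-3/2})$. Apply the Borel–Cantelli lemma and take the union over $m$. Eventually $\theta^\star$ lies in the ball of Step 1. Projection onto that ball does not increase the distance to $\theta^\star$, which proves (11).

By Hölder's inequality, $K$ is bounded in $L^{4/3}$ uniformly on $\mathcal N$. Rounding changes it by at most $C2^{-k}(1+\|z\|^2+\|\nabla^2H\|)$. Let $\hat Q_k$ be the average formed in Step 3. On $\{\vartheta_k\in\mathcal N\}$, the von Bahr–Esseen inequality gives
$$\mathbb E\big[\|\hat Q_k-\nabla^2R(\vartheta_k)\|^{4/3}\mid\mathcal G_k\big]\le Ck^{-4/3}.$$
This is summable, so $\hat Q_k\to Q$ and $A_k\to Q^{-1}$ almost surely on $\mathcal E$.

While the parameters lie in $\mathcal N$, a pilot step has expected cost $O(1)$ by (2), and a curvature sample has expected cost $O(k)$. The expected cost of such steps in epoch $k$ is $O(k^5)$. By Markov's inequality and Borel–Cantelli, their cost is eventually at most $k^7$. Step 1 costs $O(k)$. ∎

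The third lemma controls the noise and the traffic. Write $\Delta_{k,v}=z_v(\cdot,\vartheta_{k,v})-f_{k,v}$.

**Lemma 3.** *Suppose that $\max_v\eta_{k,v}\to0$ almost surely on $\mathcal E$, and that eventually*
$$\|\Delta_{k,v}\|_4\le\eta_{k,v}\le1\ \text{ for all }v,\qquad n_kp_k\ge k^2.\tag{12}$$
*Then, almost surely on $\mathcal E$,*
$$\lambda_k\le o(1)+2\|\hat r\|_2^2/p_k,\tag{13}$$
*and epoch $k$ uses $O(n_kp_k+k^7)$ bits outside Step 2.*

*Proof.* By (10) and the Cauchy–Schwarz inequality, $G_t-\bar g_t$ without its polled term eventually has $L^2$ norm at most
$$C\big(\|f_k-z(\cdot,\theta^\star)\|_4+\|\Delta_k\|_4\big).$$
This tends to zero by (9), (11) and (12). The polled term has second moment $\|\hat r\|_2^2/p_k$. This proves (13).

Now work on the $\mathcal G_k$-measurable event where $\vartheta_k\in\mathcal N$ and (12) holds. By (2), the cost of a poll has bounded second moment. The total cost of Step 4 thus has conditional mean and variance at most $Cn_kp_k$. By Chebyshev's inequality, it exceeds $2Cn_kp_k$ with probability $O(k^{-2})$, and Borel–Cantelli applies.

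On the same event, Lemma 1 shows that $\sum_{t\in I_k}\sum_v\|G_{t,v}\|$ has conditional mean $O(2^k)$. This sum is therefore eventually at most $4^k$. By (4) and Lemma 2, $t\hat\theta_t=O(4^k)$ for $t\in I_k$. Each of the $k$ reports then takes $O(k)$ bits. ∎

The last lemma analyzes (4). Set
$$w_t=t(\hat\theta_t-\theta^\star)+Q^{-1}M_t,$$
and let $k(t)$ be the epoch containing $t$.

**Lemma 4.** *The following hold conditionally on $\mathcal E$.*

*(i) Let $\Lambda_k\ge1$ be deterministic, with $\liminf\Lambda_k/\Lambda_{k-1}\ge1$. If $\lambda_k\le\Lambda_k$ eventually, then $w_t=O_P\big(\sqrt{t\Lambda_{k(t)}}\big)$.*

*(ii) If $\lambda_k\to0$ almost surely, then $w_t=o_P(\sqrt t)$.*

*Proof.* In case (i) put $\varepsilon=1$. In case (ii) fix any $\varepsilon\in(0,1)$ and put $\Lambda_k=\varepsilon^2$. For $t\in I_k$, let
$$\Xi_t=\sum_{i=n_k}^t\big(G_i-\bar g_i-\nabla R(\vartheta_k)\big).$$
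At a report time $t\in I_k$, equation (4) gives
$$\begin{aligned}w_t={}&w_{n_k-1}+(t-n_k+1)\big[\vartheta_k-\theta^\star-A_k\nabla R(\vartheta_k)\big]\\&+(Q^{-1}-A_k)(M_t-M_{n_k-1})-A_k\Xi_t+O(1),\end{aligned}\tag{14}$$
where the last term is due to rounding.

By Lemma 2, the bracket is $o(\|\vartheta_k-\theta^\star\|)$ almost surely on $\mathcal E$. By (11), the second term of (14) is then
$$o(1)\big(\|w_{n_k-1}\|+\|M_{n_k-1}\|+1\big).$$

Let $x_k$ be the maximum of $2^{-k/2}\|w_t\|$ over the report times of epoch $k$. These include its last round. Define also
$$m_k=2^{-k/2}\max_{t<2^k}\|M_t\|,\qquad\zeta_k=2^{-k/2}\max_{t\in I_k}\|\Xi_t\|\ \mathbb I\{\vartheta_k\in\mathcal N,\ \lambda_k\le\Lambda_k\}.$$
The indicator is $\mathcal G_k$-measurable. When it equals one, the increments of $\Xi$ are conditionally independent and centered, with second moment at most $\Lambda_k$. Doob's inequality gives $\mathbb Em_k\le C$ and $\mathbb E\zeta_k\le C\sqrt{\Lambda_k}$.

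Since $2^{-1/2}<3/4$, equation (14) shows that eventually
$$x_k\le\tfrac34x_{k-1}+\varepsilon m_k+C\zeta_k+C2^{-k/2},\tag{15}$$
with $C$ independent of $\varepsilon$. Let $\mathcal E_\ell$ be the part of $\mathcal E$ where (15) holds for all $k>\ell$. Then $\mathbb P(\mathcal E\setminus\mathcal E_\ell)\to0$, and on $\mathcal E_\ell$,
$$x_k\le(3/4)^{k-\ell}x_\ell+\sum_{j=\ell+1}^k(3/4)^{k-j}\big(\varepsilon m_j+C\zeta_j+C2^{-j/2}\big).$$
For large $\ell$, we have $\sqrt{\Lambda_j}\le(16/15)^{k-j}\sqrt{\Lambda_k}$ in this sum. Its expectation is therefore at most $C(\varepsilon+\sqrt{\Lambda_k})+o(1)$. The first term tends to zero almost surely. Applying Markov's inequality and then letting $\ell\to\infty$, we obtain
$$\limsup_k\mathbb P\big(\mathcal E\cap\{x_k>y(\varepsilon+\sqrt{\Lambda_k})\}\big)\le C/y\qquad(y>0).$$
This proves (i) along report times. Taking $y=\varepsilon^{-1/2}$ and letting $\varepsilon\to0$ proves (ii) along report times.

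For general $t$, let $t'\le t$ be the last report time. Then $t/t'\to1$ and
$$w_t=(t/t')w_{t'}+Q^{-1}\big(M_t-(t/t')M_{t'}\big).$$
The last term has second moment $o(t)$, which completes the proof. ∎

### Proof of Theorem 1

Put $a=\min(q/4,2)>1$. On $\{\vartheta_{k-1}\in\mathcal N\}$, consider the $k$ empirical means used to select $f_{k,v}$. By the von Bahr–Esseen inequality, each differs from its conditional expectation given $\mathcal G_{k-1}$ by a variable whose $a$th absolute moment is at most $Ck^{4a}n_{k-1}^{1-a}$. By a union bound and Borel–Cantelli, all these errors are eventually at most $1/k$.

For each fixed $j$, (9) and (11) now give
$$\limsup_k\hat\mu_{k,v}\le\|z_v(\cdot,\theta_v^\star)-e_{v,j}\|_4^4.$$
The dictionary is dense, so $\hat\mu_{k,v}\to0$. Hence $\eta_{k,v}\to0$ and $p_k\to0$ almost surely on $\mathcal E$. By (9) and (11) again, eventually
$$\|\Delta_{k,v}\|_4\le(\hat\mu_{k,v}+1/k)^{1/4}+Ck^{-\kappa/2}\le\eta_{k,v}.$$
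Also $p_k\ge1/\log k$ for $k\ge 3$. Thus Lemma 3 applies.

Lemma 1 and the Cauchy–Schwarz inequality give $\|\hat r\|_2\le Cp_k$ eventually. By (13), $\lambda_k\le o(1)+Cp_k\to0$, and Lemma 4(ii) gives (6).

The CLT for i.i.d. sums is mixing: its limit is unchanged by conditioning on any fixed event of positive probability [22]. Given $\mathcal E$, $M_t/\sqrt t$ is thus asymptotically Gaussian with covariance $S/N$. This yields the CLT.

Finally, Step 2 costs $O(k)$ bits. By Lemma 3, almost surely on $\mathcal E$,
$$T_t=O\Big(\sum_{k\le k(t)}(n_kp_k+k^7)\Big)=o(t).\qquad∎$$

### Proofs of the corollaries

Corollary 1 follows from the CLT and the expansion
$$R(\theta)-R(\theta^\star)=\tfrac12(\theta-\theta^\star)^TQ(\theta-\theta^\star)+o(\|\theta-\theta^\star\|^2).$$

In Corollary 2, $R$ is convex and $Q\succ0$, so $\theta^\star$ is the unique minimizer. At every $\theta$, the pilot's gradient estimate is unbiased, with second moment at most $C(1+\|\theta-\theta^\star\|^2)$. Writing $U_n=\|\tilde\theta_n-\theta^\star\|^2$ and using convexity,
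$$\mathbb E[U_{n+1}\mid\text{past}]\le(1+C\gamma_n^2)U_n+C\gamma_n^2-2\gamma_n\big(R(\tilde\theta_n)-R(\theta^\star)\big).$$
By the Robbins–Siegmund theorem [23], almost surely $U_n$ converges and $\sum\gamma_n(R(\tilde\theta_n)-R(\theta^\star))<\infty$. Since $\sum\gamma_n=\infty$, a subsequence of the bounded sequence $(\tilde\theta_n)$ tends to $\theta^\star$. Hence $U_n\to0$.

For Corollary 3, put $P=\gamma_0Q-I/2\succ0$ and $Z=V_p-Q^{-1}\Gamma Q^{-1}$. By (7),
$$PZ+ZP=(\gamma_0I-Q^{-1})\Gamma(\gamma_0I-Q^{-1})\succeq0,$$
so $Z\succeq0$. The Cauchy–Schwarz inequality gives $S\preceq N\operatorname{diag}(S_{vv})$, which yields the second matrix inequality. Finally,
$$\operatorname{tr}(QV_pQ)\ge\operatorname{tr}\Gamma\ge\operatorname{tr}S=N\operatorname{tr}(QV^\star Q).\qquad∎$$

### Proof of Theorem 2

Eventually $\vartheta_k\in\mathcal N$, so $\sup_x\|\Delta_{k,v}(x)\|\le\eta_{k,v}$ and Lemma 3 applies. Including the sketches, epoch $k$ uses $O(b_{n_k})$ bits. Regular variation with positive index gives $T_t=O(b_t)$.

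In Lemma 1, $W$ is now bounded, so
$$\|\hat r\|\le C\sum_{v\ne w}\eta_{k,v}\eta_{k,w}\le Cb_{n_k}^{-\sigma/d}.$$
By (13), $\lambda_k\le o(1)+C\tau_k$, where $\tau_k=n_kb_{n_k}^{-1-2\sigma/d}$.

The ratio $\tau_k/\tau_{k-1}$ converges. Either its limit is at least one, or $\tau_k\to0$. In both cases $\Lambda_k=1+C\tau_k$ satisfies the hypotheses of Lemma 4(i). Since $M_t=O_P(\sqrt t)$, we get
$$\|\hat\theta_t-\theta^\star\|^2=O_P\big(t^{-1}+b_t^{-1-2\sigma/d}\big).$$
Taylor's formula gives (8).

If $b_t/t^{d/(d+2\sigma)}\to\infty$, then $\tau_k\to0$ and Lemma 4(ii) gives (6). The limit laws follow as before. ∎

### Proof of Theorem 3

We use the Gap-Hamming theorem [18, Theorem 2.6], in the distributional form given by Yao's minimax principle.

> There is $c>0$ such that, for every large $\nu$, some distribution $\mu_\nu$ on pairs $(\xi^1,\xi^2)\in\{\pm1\}^\nu\times\{\pm1\}^\nu$ with $|\langle\xi^1,\xi^2\rangle|\ge2\sqrt\nu$ has the following property. If Alice holds $\xi^1$, Bob holds $\xi^2$, and they exchange at most $c\nu$ bits using shared coins, then Bob gets the sign of $\langle\xi^1,\xi^2\rangle$ wrong with probability at least $1/3$.

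*The instances.* Relabel the agents so that $\sigma=s_1+s_2$. Let $X$ be uniform on $[0,1]^d$, and let $Y$ be independent of $X$ with mean $1/2$. Choose smooth functions $u_1,\dots,u_N$ of unit $L^2$ norm, with disjoint supports in $\{x_1>1/2\}$, such that
$$m:=\tfrac12\int u_1>0,\qquad\int u_v=0\quad(v\ge2).$$
Fix a smooth $\chi\ne0$, compactly supported in $(0,1)^d$, with $|\chi|\le1$ and $\int\chi=0$.

For $j\ge1$, let $\ell_j=2^{-j-1}$ and let $\nu_j$ be the $d$th power of a positive integer. Divide $[\ell_j,2\ell_j]^d$ into $\nu_j$ cubes of side $\epsilon_j=\ell_j\nu_j^{-1/d}$. Let $\chi_{j,i}$ be the copy of $\chi$ translated and dilated to the $i$th cube. For sign vectors $\xi_j^1,\xi_j^2\in\{\pm1\}^{\nu_j}$, define
$$\phi_v=\sum_j\ell_j\epsilon_j^{s_v}\sum_i\xi_{j,i}^v\chi_{j,i},\qquad\bar h_v=u_v+\phi_v\qquad(v=1,2).$$
For $v\ge3$, set $\bar h_v=u_v$. Let $\mathcal H$ consist of these tuples, over all choices of $(\nu_j)$ and of the signs.

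The bumps in a layer have disjoint supports, so by scaling the $j$th layer of $\phi_v$ has $C^{s_v}$ norm at most $C\ell_j$. These bounds are summable, and $\mathcal H$ is bounded.

*The minimizer.* Here $R(\theta)=\frac12\mathbb E(Y-H)^2$, and $Q$ is the Gram matrix of the $\bar h_v$. It is the identity plus the Gram matrix of $(\phi_1,\phi_2,0,\dots,0)$, so $Q\succeq I$. Moreover $Q\theta^\star=(m,0,\dots,0)^T$ with $m\le1/2$. The experts are bounded, so (i) follows.

The only off-diagonal entries of $Q$ that can be nonzero are
$$Q_{12}=Q_{21}=\rho=\sum_j\rho_j,\qquad\rho_j=\|\chi\|_2^2\,\ell_j^2\epsilon_j^{\sigma+d}\langle\xi_j^1,\xi_j^2\rangle,$$
and $\sum_j|\rho_j|\le1/2$. The number $\Omega=Q_{11}Q_{22}\in[1,4]$ does not depend on the signs. Solving for $\theta^\star$ gives
$$\theta_2^\star=\Theta(\rho),\qquad\Theta(x)=-\frac{mx}{\Omega-x^2},$$
and $\Theta'\le-m/4$ on $[-1/2,1/2]$.

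Suppose that $|\langle\xi_j^1,\xi_j^2\rangle|\ge2\sqrt{\nu_j}$. Then $\Theta(\rho-\rho_j)-\theta_2^\star$ has the sign of $\rho_j$. Its absolute value is at least $c_j\nu_j^{-1/2-\sigma/d}$, where $c_j=\frac m2\|\chi\|_2^2\ell_j^{2+\sigma+d}$ does not depend on $\nu_j$. Since $R(\theta)-R(\theta^\star)\ge\frac12(\theta_2-\theta_2^\star)^2$,
$$R(\theta)-R(\theta^\star)<\tfrac12c_j^2\nu_j^{-1-2\sigma/d}\ \Longrightarrow\ \operatorname{sign}\big(\Theta(\rho-\rho_j)-\theta_2\big)=\operatorname{sign}\langle\xi_j^1,\xi_j^2\rangle.\tag{16}$$

*The reduction.* Choose times $t_1<t_2<\cdots$, and let $\nu_j$ be the least $d$th power exceeding $jb_{t_j}/c$. For large $t_j$, we have $\nu_j\le2^djb_{t_j}/c$. Since $b_t\to\infty$ and $a_t=o(b_t^{-1-2\sigma/d})$, we can take each $t_j$ so large that the Gap-Hamming theorem applies to $\nu_j$ and
$$ja_{t_j}<\tfrac12c_j^2\nu_j^{-1-2\sigma/d}.$$

Draw the pairs $(\xi_j^1,\xi_j^2)$ independently from $\mu_{\nu_j}$. Run the given protocol on the resulting instance, and let
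$$\mathcal B_j=\{T_{t_j}>jb_{t_j}\}\cup\{R(\hat\theta_{t_j})-R(\theta^\star)>ja_{t_j}\}.$$

Fix $j$, and give $\xi_j^1$ to Alice and $\xi_j^2$ to Bob. From shared coins they generate all other layers, all observations and the protocol's coins. Alice can then simulate agent 1, and Bob all other agents. They send each other every bit-string message of the protocol. Forwarded inputs need not be sent, since both know them.

They stop after round $t_j$, or earlier if the cost would exceed $jb_{t_j}<c\nu_j$. If the simulation is completed, Bob, who knows $\rho-\rho_j$, outputs the sign of $\Theta(\rho-\rho_j)-\hat\theta_{t_j,2}$. By (16), he is correct outside $\mathcal B_j$. Hence $\mathbb P(\mathcal B_j)\ge1/3$ for every $j$.

Let $\xi$ denote the whole sequence of signs. By the reverse Fatou lemma,
$$\mathbb E\Big[\limsup_j\mathbb P(\mathcal B_j\mid\xi)\Big]\ge1/3.$$
Some fixed $\xi$ therefore satisfies $\limsup_j\mathbb P(\mathcal B_j\mid\xi)\ge1/3$. If both bounds in (ii) held on that instance, these probabilities would tend to zero. ∎
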